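# Towards a Simple Proof of Optimal Deployment Efficiency in Linear MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang et al. (2022) proved that $H$ deployments of polynomial size suffice for reward-free exploration of a reachable linear MDP with horizon $H$. We give a short proof of this theorem, with a smaller batch size, using a new exploration rule. Let $G(\theta)$ be the estimated optimal value of the reward $|\phi^\top\theta|$ placed on the next layer. We draw $\theta$ with density proportional to $e^{-G(\theta)}$ and follow the greedy policy for that reward. A translation argument shows that this mixture covers every direction. The proof needs no covariance estimation, policy evaluation, policy discretization, bonus or potential function. Its only concentration tool is Hoeffding's inequality on a net of the sphere.

## 1 Introduction

Changing the policy of a live system often costs far more than letting it run. Huang et al. (2022) formalized this as deployment-efficient reinforcement learning (DE-RL), where the learner deploys $K$ policies in turn and receives $N$ trajectories from each. For linear MDPs of dimension $d$ and horizon $H$, they showed that polynomial $N$ forces $K=\tilde\Omega(H)$. Their main theorem (Theorem 4.4, stated formally as Theorem E.9) attains $K=H$ with

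$$
N=O\left(\Big(\frac{d^3H^4}{\varepsilon^2\nu_{\min}^2}+\frac{d^7H^2}{\nu_{\min}^{14}}\Big)\log^2\frac{dH}{\varepsilon\delta\nu_{\min}}\right).\tag{1}
$$

Here $\varepsilon$ is the accuracy, $\delta$ is the failure probability and $\nu_{\min}\le1$ is a reachability coefficient.

The difficulty is that the policy exploring layer $h$ must be chosen using only data from earlier layers. The existing proofs estimate the feature covariance matrices of candidate policies and then optimize over the candidates. Much of their length goes into making these estimates hold for all candidates at once. We therefore ask:

> *Q1: Can an exploratory policy be found without evaluating any policy?*
>
> *Q2: Can this be done without increasing the batch size?*

Our first contribution answers Q1. The optimal value of the reward $|\phi^\top\theta|$ is a norm in $\theta$. Lemma 3.3 shows that if $\theta$ is drawn from the Gibbs distribution of this norm, the best responses cover every direction up to a factor $O(d)$. This remains true when values and best responses are approximate, so a planner is the only subroutine needed.

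Our second contribution answers Q2. Together with plain least-squares value iteration (LSVI), the lemma gives Theorem 3.2. It removes $\nu_{\min}$ from the first term of (1) and lowers its exponent in the second from 14 to 4.

We keep all guarantees of the original theorem: $H$ deployments, a batch size fixed in advance, reward-free exploration, and $\varepsilon$-optimality for every linear reward and every truncation of the horizon. We obtain them with a simpler algorithm, and do not reanalyze Algorithms 2 and 4 of Huang et al. Their lower bounds and their results for deterministic deployments are separate theorems, which we neither use nor reprove.

### 1.1 Closely Related Works

The table compares the proofs known to us that achieve $H$ deployments in linear MDPs with batches of order $H^4/\varepsilon^2$. Logarithms are omitted, and $\lambda^\star\le\nu_{\min}^2$ is the explorability parameter of Qiao and Wang.

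| | Batch size | Exploratory policy | Union bound over |
|---|---|---|---|
| Huang et al. (2022) | $\frac{d^3H^4}{\varepsilon^2\nu_{\min}^2}+\frac{d^7H^2}{\nu_{\min}^{14}}$ | Elliptical-potential loop on estimated covariances | Discretized policies and values with matrix bonuses |
| Qiao and Wang (2023) | $\frac{d^2H^4}{\varepsilon^2}+\frac{d^9H^2}{(\lambda^\star)^4}$ | Generalized G-optimal design on estimated covariances | Discretized policies and their values |
| This paper | $\frac{d^3H^4}{\varepsilon^2}+\frac{d^7H^2}{\nu_{\min}^4}$ | One explicit distribution | Unit vectors |

The leading term of Qiao and Wang is better than ours by a factor $d$, and their second term is larger. Zhang et al. (2025) remove reachability altogether. Their sample complexity scales as $H^{15}/\varepsilon^5$ (as reported by Barnea et al., 2026, who treat the tabular case), so it does not imply (1).

On the technical side, the closest work is FRANCIS (Zanette et al., 2020). It also proceeds layer by layer and runs LSVI, without bonuses or clipping, on a random terminal reward. We take this template from it. FRANCIS draws the reward from a Gaussian whose covariance is updated after every trajectory, so each trajectory is a new deployment. Our distribution stays fixed throughout a layer.

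The coverage we obtain is the kind given by a barycentric spanner (Awerbuch and Kleinberg, 2008). Mhammedi et al. (2023) build such spanners in low-rank MDPs through repeated interaction. Densities of the form $e^{-\text{norm}}$ are familiar from the $K$-norm mechanism of Hardt and Talwar (2010). The regression and telescoping arguments in Appendices A.2 and A.3 are standard. To our knowledge, the exploration rule and Lemma 3.3 are new.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm.

### 2.1 Episodic Reinforcement Learning

An MDP has states $\mathcal S$, a finite action set $\mathcal A$, transition kernels $P_1,\dots,P_H$ and rewards $r_1,\dots,r_H$ with values in $[0,1]$. We write $P_hV(s,a)$ for the mean of $V$ under $P_h(\cdot\mid s,a)$. As in the formal theorem of Huang et al., the initial state $s_1$ is fixed and known. Appendix B.1 treats a random initial state.

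Suprema over $\pi$ range over all policies. These include *mixtures*, which draw a deterministic Markov policy at the start of each trajectory and then follow it. A policy is *$\varepsilon$-optimal up to step $h$* if it maximizes $\mathbb E_\pi\sum_{t\le h}r_t(s_t,a_t)$ to within $\varepsilon$.

### 2.2 Linear MDP Setting

**Assumption A** (Jin et al., 2020). A feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$ is known. For each $h$, we have $P_h(\cdot\mid s,a)=\phi(s,a)^\top\mu_h(\cdot)$ for an unknown vector $\mu_h$ of finite signed measures, and $r_h=\phi^\top\theta_h$ for some $\theta_h\in\mathbb R^d$.

Write $\phi_h=\phi(s_h,a_h)$. For $v\in\mathbb R^d$, define the seminorms

$$
\|v\|_{h,\pi}=\mathbb E_\pi|\phi_h^\top v|,\qquad F_h(v)=\sup_\pi\|v\|_{h,\pi},\qquad \|v\|_\phi=\sup_{s,a}|\phi(s,a)^\top v|.
$$

Every value function we compute has the form

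$$
V_z(s)=\max_a|\phi(s,a)^\top z|,\qquad z\in\mathbb R^d .
$$

By Assumption A, $P_hV_z=\phi^\top w_h(z)$, where $w_h(z)=\int V_z\,d\mu_h$.

### 2.3 The DE-RL Protocol

The batch size $N$ is fixed in advance. In each deployment, the learner chooses a policy from the earlier data and receives $N$ independent trajectories of that policy, without rewards. The reward vectors are revealed afterwards, and the learner must plan without further interaction.

## 3 Optimal Deployment Efficiency from Random Rewards

Deployment $h$ produces a set $D_h$ of $N$ transitions at layer $h$. We estimate $w_h(z)$ by ordinary least squares, taking the minimizer of least norm:

$$
\hat w_h(z)=\arg\min_w\sum_{(s,a,s')\in D_h}\big(\phi(s,a)^\top w-V_z(s')\big)^2 .
$$

> **Algorithm 1: $\mathrm{LSVI}(\theta_1,\dots,\theta_h)$**
>
> 1. Set $z_h=\theta_h$. For $t=h-1,\dots,1$, set $z_t=\theta_t+\hat w_t(z_{t+1})$.
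> 2. Return the value $\hat J=V_{z_1}(s_1)$ and the policy $\hat\pi_t(s)=\arg\max_a|\phi(s,a)^\top z_t|$.

> **Algorithm 2: DE-RL with Random Rewards**
>
> For $h=1,\dots,H$:
>
> 1. For $\theta\in\mathbb R^d$, let $(G(\theta),\pi_\theta)$ denote the output of $\mathrm{LSVI}(0,\dots,0,\theta)$, with $\theta$ in position $h$.
> 2. Deploy the mixture $\rho_h$ that draws $\theta$ with density proportional to $e^{-G(\theta)}$ and follows $\pi_\theta$.
> 3. Store the $N$ transitions at layer $h$ in $D_h$.

Ties are broken by a fixed order on $\mathcal A$, and a fixed action is played after step $h$. If $e^{-G}$ is not integrable, any policy is deployed. The proof shows that this happens only on the failure event.

To see why this density is natural, suppose that planning is exact, so $G=F_h$. The seminorm $\|\cdot\|_{h,\pi_\theta}$ lies below $F_h$ and touches it at $\theta$, so $|\partial_vF_h(\theta)|\le\|v\|_{h,\pi_\theta}$. Integration by parts, as in the Cramér–Rao inequality, gives $v=\mathbb E[\theta\,\partial_vF_h(\theta)]$. Hence

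$$
F_h(v)\le\mathbb E\big[F_h(\theta)\,\|v\|_{h,\pi_\theta}\big].
$$

Since $F_h(\theta)$ is typically about $d$, the mixture achieves about a $1/d$ fraction of the best possible coverage of every direction $v$. This calculation is only motivation. The proof uses finite translations in place of derivatives, which allows for planning error.

**Deployment complexity guarantees.** We measure reachability exactly as Huang et al. do.

**Definition 3.1** (Reachability Coefficient).

$$
\nu_{\min}=\min_{h\in[H]}\ \min_{\|v\|=1}\ \sup_\pi\sqrt{\mathbb E_\pi(\phi_h^\top v)^2}.
$$

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Suppose that Assumption A holds, $\nu_{\min}>0$, $\varepsilon,\delta\in(0,1)$, and*

$$
N\ge C\Big(\frac{d^3H^4}{\varepsilon^2}+\frac{d^7H^2}{\nu_{\min}^4}\Big)\log\frac{2dH}{\varepsilon\delta\nu_{\min}}.
$$

*Run Algorithm 2, which makes $H$ deployments. With probability at least $1-\delta$, simultaneously for all $h\in[H]$ and all linear rewards $r_t=\phi^\top\theta_t\in[0,1]$, the policy returned by $\mathrm{LSVI}(\theta_1,\dots,\theta_h)$ after deployment $h$ is $\varepsilon$-optimal up to step $h$. In particular, $h=H$ gives an $\varepsilon$-optimal policy.*

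The key step concerns norms only.

**Lemma 3.3** (Random Rewards Cover All Directions). *Let $F$ be a norm on $\mathbb R^d$ and let $\eta=1/(2400d^2)$. Let $(g_\theta)_{\theta\in\mathbb R^d}$ be a measurable family of seminorms with $g_\theta\le F$. Let $G$ be a measurable function with $G(c\theta)=cG(\theta)$ for $c>0$ and*

$$
(1-\eta)F(\theta)\le G(\theta)\le g_\theta(\theta)+\eta F(\theta)\qquad\text{for all }\theta.\tag{2}
$$

*If $\theta$ has density $p\propto e^{-G}$, then $F(v)\le 80d\,\mathbb E\,g_\theta(v)$ for every $v\in\mathbb R^d$.*

**Proof Sketch.** We prove the theorem by induction on the layer. The tolerance $\xi$ below is set in Appendix A.1.

**Condition 3.4** (Induction Condition). *Layer $t$ is* learned *if*

$$
F_t\big(\hat w_t(z)-w_t(z)\big)\le\xi\|z\|_\phi\qquad\text{for all }z\in\mathbb R^d .
$$

If the layers before $h$ are learned, LSVI plans accurately up to step $h$ (Lemma A.2). Accurate planning is hypothesis (2), so $\rho_h$ covers layer $h$ (Lemma 3.3). Least squares on data from a covering policy then learns layer $h$ (Lemma A.1). Appendix A gives the complete proof.

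## 4 Conclusion and Future Work

Approximate optimal values alone suffice to write down an exploratory policy for the next layer. This reduces the $H$-deployment theorem to two standard estimates and one elementary lemma. Appendix B extends the result to random initial states and finite mixtures, and gives a polynomial-time implementation. We leave two questions open.

**Dependence on the dimension.** Can a rule this simple attain the leading term $d^2H^4/\varepsilon^2$ of Qiao and Wang?

**Removing reachability.** We use $\nu_{\min}$ only to compare norms. Can a truncated reward replace this comparison and give a short proof of the theorem of Zhang et al.?

## Appendix A. DE-RL with Random Rewards

We use two textbook facts.

- **Hoeffding's inequality.** If the $X_n$ are independent, have mean zero and lie in intervals of lengths $\ell_n$, then $\Pr\big(\sum X_n>\tau(\sum\ell_n^2)^{1/2}\big)\le e^{-2\tau^2}$ for $\tau>0$.
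- **Nets.** The unit sphere of a Euclidean space of dimension at most $d$ contains a $1/N$-net with at most $(3N)^d$ points.

### A.1 Choice of Parameters

Put $\kappa=\nu_{\min}^2$. For a unit vector $v$ we have $(\phi^\top v)^2\le|\phi^\top v|\le1$. Hence, for all $h$ and $v$,

$$
\kappa\|v\|\le F_h(v)\le\|v\|_\phi\le\|v\|.\tag{3}
$$

In particular, $F_h$ is a norm. With $\eta$ as in Lemma 3.3, set

$$
\xi=\min\Big\{\frac{\varepsilon}{4H^2},\ \frac{\eta\kappa}{2H}\Big\},\qquad \tau=\sqrt{d\log(6NH/\delta)},\qquad\alpha=\frac{5\tau}{\sqrt N}.
$$

Since $d^3/\xi^2=O(d^3H^4/\varepsilon^2+d^7H^2/\kappa^2)$, the hypothesis on $N$ with $C$ large enough gives

$$
160\,d\,\alpha\le\xi.\tag{4}
$$

Note also that $\tau\ge1$, that $1/\sqrt N\le\xi\le\kappa$, and that $(3N)^{2d}e^{-2\tau^2}\le\delta/(2H)$.

### A.2 Concentration Bound

**Lemma A.1** (Coverage Implies Learning). *Suppose that $D_h$ comes from $N$ independent trajectories of a policy $\rho$ with $F_h\le80d\,\|\cdot\|_{h,\rho}$. Then layer $h$ is learned with probability at least $1-\delta/H$.*

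*Proof.* Let $\Phi\in\mathbb R^{N\times d}$ have the sampled features as its rows. Apply Hoeffding's inequality to $|\phi_h^\top v|\in[0,1]$ for each $v$ in a $1/N$-net of the sphere. The deviation is at most $\tau/\sqrt N$, and passing from the net to the sphere adds $2/N$. By homogeneity and Cauchy–Schwarz, with probability at least $1-\delta/(2H)$,

$$
\|v\|_{h,\rho}\le\frac{\|\Phi v\|_1}{N}+\alpha\|v\|\le\frac{\|\Phi v\|}{\sqrt N}+\alpha\|v\|\qquad\text{for all }v.\tag{5}
$$

Next, condition on the sampled state-action pairs. Let $e(z)\in\mathbb R^N$ have the entries $V_z(s')-P_hV_z(s,a)$ for $(s,a,s')\in D_h$. These entries are independent, have mean zero and lie in intervals of length $\|z\|_\phi$. So for fixed unit vectors $y$ and $z$, the bound $y^\top e(z)\le\tau\|z\|_\phi$ fails with probability at most $e^{-2\tau^2}$.

Take a union bound over $1/N$-nets of the unit vectors $z\in\mathbb R^d$ and of the unit vectors $y$ in the column space of $\Phi$. For unit $z$ and $z'$ we have $\|e(z)\|\le\sqrt N$ and $\|e(z)-e(z')\|\le2\sqrt N\|z-z'\|$. Thus, with probability at least $1-\delta/(2H)$, all such $y$ and $z$ satisfy

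$$
y^\top e(z)\le\tau\Big(\|z\|_\phi+\frac1N\Big)+\frac3{\sqrt N}\le5\tau\|z\|_\phi ,
$$

where the last step uses $\|z\|_\phi\ge\kappa\ge1/\sqrt N$. The final bound extends to all $z$ by homogeneity.

Let $\Delta=\hat w_h(z)-w_h(z)$. By the definition of least squares, $\Phi\Delta$ is the orthogonal projection of $e(z)$ onto the column space of $\Phi$. Hence $\|\Phi\Delta\|\le5\tau\|z\|_\phi$. Coverage and (5), followed by (4) and (3), give

$$
F_h(\Delta)\le80d\alpha\big(\|z\|_\phi+\|\Delta\|\big)\le\frac\xi2\|z\|_\phi+\frac{\xi}{2\kappa}F_h(\Delta).
$$

Since $\xi\le\kappa$, we conclude that $F_h(\Delta)\le\xi\|z\|_\phi$. ∎

### A.3 Bias Analysis

**Lemma A.2** (Learning Implies Planning). *Suppose that layers $1,\dots,h-1$ are learned. Let $\theta_1,\dots,\theta_h$ satisfy $\phi^\top\theta_t\ge0$ everywhere for each $t<h$. Put $J(\pi)=\mathbb E_\pi\sum_{t\le h}|\phi_t^\top\theta_t|$ and $R=\sum_{t\le h}\|\theta_t\|_\phi$. Then the output of $\mathrm{LSVI}(\theta_1,\dots,\theta_h)$ satisfies*

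$$
\sup_\pi J(\pi)-2HR\xi\ \le\ \hat J\ \le\ J(\hat\pi)+2HR\xi .
$$

*Proof.* For $t<h$, let $\Delta_t=\hat w_t(z_{t+1})-w_t(z_{t+1})$. Then

$$
\phi^\top z_t=\big[\phi^\top\theta_t+P_tV_{z_{t+1}}\big]+\phi^\top\Delta_t.\tag{6}
$$

By (3) and Condition 3.4, $\|\Delta_t\|_\phi\le F_t(\Delta_t)/\kappa\le\|z_{t+1}\|_\phi/(2H)$. So (6) gives

$$
\|z_t\|_\phi\le\|\theta_t\|_\phi+\Big(1+\frac1{2H}\Big)\|z_{t+1}\|_\phi .
$$

It follows that $\|z_t\|_\phi\le2R$ for all $t\le h$, and therefore $F_t(\Delta_t)\le2R\xi$.

The bracket in (6) is nonnegative, so it differs from $|\phi^\top z_t|$ by at most $|\phi^\top\Delta_t|$. Thus, for every policy $\pi$ and every $t<h$,

$$
\Big|\mathbb E_\pi\big[\,|\phi_t^\top z_t|-|\phi_t^\top\theta_t|-V_{z_{t+1}}(s_{t+1})\big]\Big|\le2R\xi .
$$

Summing over $t<h$ and using $z_h=\theta_h$, we get

$$
\Big|\,V_{z_1}(s_1)-J(\pi)-\sum_{t\le h}\mathbb E_\pi\big[V_{z_t}(s_t)-|\phi_t^\top z_t|\big]\Big|\le2(h-1)R\xi.\tag{7}
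$$

Each term of the sum is nonnegative for every $\pi$ and is zero for $\pi=\hat\pi$. This gives both inequalities. ∎

### A.4 Proof of Lemma 3.3

By scaling, assume $F(v)=1$. Write $p(A)$ for the probability of a set $A$, and let $B=\{\theta:F(\theta)<5d\}$.

Homogeneity gives $\int e^{-G/2}=2^d\int e^{-G}$, that is, $\mathbb E\,e^{G(\theta)/2}=2^d$. Outside $B$ we have $G\ge9d/2$. Markov's inequality therefore gives $1-p(B)\le(2e^{-9/4})^d\le1/4$.

The translate $B+10d\,v$ is disjoint from $B$, so its probability is at most $1/4$. As $B$ moves there in $10d$ steps of $v$, its probability drops by at least $1/2$. Hence some $A=B+jv$ with $j\in[10d]$ satisfies

$$
\frac1{20d}\le p(A-v)-p(A)=\int_A\big(e^{G(\theta)-G(\theta-v)}-1\big)\,p(\theta)\,d\theta.\tag{8}
$$

For $\theta\in A$, both $F(\theta)$ and $F(\theta-v)$ are at most $15d$. By (2), the bound $g_\theta\le F$ and the triangle inequality for $g_\theta$,

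$$
G(\theta)-G(\theta-v)\le g_\theta(\theta)-g_\theta(\theta-v)+30d\eta\le g_\theta(v)+\frac1{80d}.
$$

The right side lies in $[0,5/4]$, where $e^x-1\le2x$. Substituting into (8) gives

$$
\frac1{20d}\le2\,\mathbb E\,g_\theta(v)+\frac1{40d}.
$$

Hence $\mathbb E\,g_\theta(v)\ge1/(80d)$. ∎

### A.5 Proof of the Main Theorem

**Step 1: All layers are learned.** Condition on the first $h-1$ deployments, and suppose that layers $1,\dots,h-1$ are learned. This is vacuous for $h=1$.

The function $G$ in Algorithm 2 is continuous and positively homogeneous, because $V_z$ and $\hat w_t(z)$ have these properties in $z$. Apply Lemma A.2 to $(0,\dots,0,\theta)$. Here $J(\pi)=\|\theta\|_{h,\pi}$, and by (3),

$$
2HR\xi\le\eta\kappa\|\theta\|\le\eta F_h(\theta).
$$

So (2) holds with $F=F_h$ and $g_\theta=\|\cdot\|_{h,\pi_\theta}$. In particular, $e^{-G}$ is integrable. Since $\|v\|_{h,\rho_h}=\mathbb E\,g_\theta(v)$, Lemma 3.3 gives $F_h\le80d\,\|\cdot\|_{h,\rho_h}$.

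By Lemma A.1, layer $h$ is learned with conditional probability at least $1-\delta/H$. Summing the failure probabilities, all layers are learned with probability at least $1-\delta$.

**Step 2: Near-optimality.** The event of Step 1 does not depend on the reward. On this event, take any $h$ and any rewards $r_t=\phi^\top\theta_t\in[0,1]$. In Lemma A.2, $J(\pi)$ is then the expected return up to step $h$, and $R\le H$. Therefore

$$
\sup_\pi J(\pi)-J(\hat\pi)\le4H^2\xi\le\varepsilon .\qquad∎
$$

## Appendix B. Extended Settings

Nothing here is needed for Theorem 3.2. We use the fact that Lemma A.1 holds with any absolute constant in place of 80, and with $\delta$ divided by a constant, once $C$ is increased.

### B.1 Random Initial State

Suppose that $s_1$ has an unknown distribution. Two changes are needed.

First, we replace $\rho_1$. At state $s$, choose at most $d$ actions whose features form a maximum-volume basis of $\operatorname{span}\{\phi(s,a):a\in\mathcal A\}$, and play one of them uniformly at random. By Cramer's rule, every $\phi(s,a)$ is a combination of this basis with coefficients in $[-1,1]$. Hence $F_1\le d\,\|\cdot\|_{1,\rho_1}$.

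Second, LSVI returns as $\hat J$ the average of $V_{z_1}$ over the initial states in $D_1$. By Hoeffding's inequality on a net, as in Lemma A.1, with probability at least $1-\delta/H$ the average of $V_z$ is within $\alpha\|z\|_\phi$ of its mean for all $z$. This adds at most $2R\xi$ to the error in (7), which Lemma A.2 already allows. The rest of the proof is unchanged.

### B.2 Finite Mixtures

Huang et al. deploy a uniform mixture of finitely many deterministic policies. To do the same, draw $N$ vectors $\theta^1,\dots,\theta^N$ from $p$ before deployment $h$, and mix the policies $\pi_{\theta^n}$ uniformly. The argument for (5), applied to $g_\theta(v)$, shows that with probability at least $1-\delta/(2H)$,

$$
\frac1N\sum_{n}g_{\theta^n}(v)\ge\frac{F_h(v)}{80d}-\alpha\|v\|\ge\frac{F_h(v)}{160d}\qquad\text{for all }v.
$$

### B.3 Polynomial-Time Implementation

One evaluation of $G$ takes $\mathrm{poly}(d,H,N,|\mathcal A|)$ arithmetic operations. Since $0\le g_\theta\le F_h$, sampling within total variation $1/(160d)$ of $p$ still gives coverage with constant $160d$. Such samples are provided by the following result.

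**Theorem** (Belloni et al., 2015, Lemma 5 and Theorems 4 and 5 of the arXiv version, specialized). *Let $\mathcal K\subset\mathbb R^d$ be a ball of radius $L\ge1$. Let $f$ be convex and 1-Lipschitz, with $|G-f|\le1/2$ on $\mathcal K$. Suppose that the level set of probability $1/8$ of the density proportional to $e^{-f}$ on $\mathcal K$ contains a ball of radius $b$. Let $q\propto e^{-G}$ on $\mathcal K$. From an initial density at most $Mq$, hit-and-run samples within total variation $\gamma$ of $q$ using $\mathrm{poly}(d,L,1/b,\log M,\log(1/\gamma))$ steps and evaluations of $G$.*

When the earlier layers are learned, take $f=F_h$, $\gamma=1/(320d)$, and $\mathcal K$ centered at the origin with $L=15d/\kappa$.

- Outside $\mathcal K$ we have $G\ge14d$. By Markov's inequality, this region has $p$-probability at most $(2e^{-7})^d\le\gamma$.
- On $\mathcal K$, Step 1 of Appendix A.5 gives $|G-F_h|\le\eta\kappa L\le1/2$.
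- Under the density proportional to $e^{-F_h}$ on $\mathbb R^d$, the variable $F_h(\theta)$ has the Gamma$(d,1)$ law, whose density is at most 1, and $\mathcal K$ has probability at least $1/2$. Since $F_h\le\|\cdot\|$, we may take $b=1/16$.
- The uniform density on $\mathcal K$ has $\log M\le L+1$.

Each draw therefore needs $\mathrm{poly}(d,1/\nu_{\min})$ calls to LSVI and no interaction with the environment.
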